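# Optimal Generalization Bounds for Pairwise Learning under the Worst Pairing

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-dependent analysis of pairwise learning measures capacity with a pseudo-metric that maximizes over all pairings of the sample. This paper asks whether one can *learn* in that pseudo-metric, so that the loss stays small when an adversary pairs up a fresh batch. For every class of pair labellings, we determine the optimal realizable rate up to universal constants. With $n$ training items and $n$ fresh items, it is $\min\{1,(D_n+\log(1/\zeta))/n\}$ at confidence $1-\zeta$, where $D_n$ is a new *vertex dimension*. For binary labels, $D_n$ is at most four times the VC dimension and can be as small as its square root. Thus all mistakes on the fresh batch can be confined to $O(D_n)$ items. The upper bound extends to arbitrary labels as a constant-factor oracle inequality. Moreover, a class that is learnable for batches of size $n$ is learnable for batches of size $o(n^2)$, and this range is sharp.

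## 1 Introduction

In ranking, metric learning and clustering, a model is trained on the pairs formed by $n$ items and then applied to pairs of new items. Its quality is usually defined by the loss on one random pair [Clémençon *et al.*, 2008; Coregliano and Malliaris, 2024].

Liu *et al.* [2025] study this average risk through the fractal dimension of an optimization trajectory. To measure the trajectory they introduce a pseudo-metric which, for even $n$ and with normalization $2/n$, reads

$$d_{\mathbf Z}(g,h)=\max_{\pi}\frac2n\sum_{i=1}^{n/2}\big|\ell(g,z_{\pi(i)},z_{\pi(n/2+i)})-\ell(h,z_{\pi(i)},z_{\pi(n/2+i)})\big|. \tag{1}$$

The maximum is over all permutations $\pi$. It serves there as a device for covering, but it also suggests a stronger goal:

> *How close to the target can a learner come in $d_{\mathbf Z'}$, where $\mathbf Z'$ is a fresh sample?*

For the 0–1 loss, this distance is the normalized size of a maximum matching among the mislabelled pairs. Up to a factor of two, it is the fraction of items that must be removed so that *every* remaining pair is labelled correctly. For rankings it corresponds to Ulam's distance, while the average risk corresponds to Kendall's.

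Bounds on the average risk do not answer the question. The optimal rate $d/n$ for VC dimension $d$ allows about $dn$ wrong pairs among $n$ new items, and $n/2$ wrong pairs can already form a perfect matching. We show that the mistakes can nevertheless be confined to $O(d)$ items. There are two contributions.

- *The optimal rate for every class.* Theorems 1 and 2 give matching upper and lower bounds in terms of the vertex dimension, with no logarithmic gap. Corollary 1 and Theorem 3 show that the guarantee extends to batches of size $o(n^2)$ and in general no further.
- *Techniques for pairs of unseen items.* An acyclicity argument turns a predictor for pairs with one new item into a predictor for pairs with two, at an additional error of only $O(D_n/n^2)$. The lower bound uses a sampling distribution that depends on the target, and controls what this dependence reveals.

## 2 Related Work

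Table 1 places our result among the closest ones.

| Ref. | Risk | Capacity | Guarantee |
|---|---|---|---|
| Hanneke [2016], on disjoint pairs | Average | VC dimension $d$ | $O((d+\log\frac1\zeta)/n)$, realizable |
| Pabbaraju [2026], on disjoint pairs | Average | DS dimension $d$ | $O((d+\log\frac1\zeta)/n)$, realizable |
| Coregliano and Malliaris [2024; 2025] | Average | Slicewise dimension | Learnable iff finite |
| Liu *et al.* [2025] | Average | Minkowski dimension in $d_{\mathbf Z}$ | Gap $O(\sqrt{\log n/n})$ |
| This paper | Worst pairing | Vertex dimension $D_n$ | $\Theta((D_n+\log\frac1\zeta)/n)$ for every class, realizable |

Table 1: Guarantees for pairwise learning from $n$ items.

### 2.1 Generalization of Pairwise Learning

**U-processes.** Clémençon *et al.* [2008] control the empirical pairwise risk by averaging over pairings. Liu *et al.* [2025] replace this average by a maximum in order to treat dependent samples. In both works, the risk being bounded is that of a random pair.

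**High-arity PAC learning.** Our sampling model is that of Coregliano and Malliaris [2024; 2025]. For binary labels, their results say that the average risk is learnable exactly when the sections $h(x,\cdot)$ have uniformly bounded VC dimension. Section 5 shows that the worst pairing requires strictly more. We know of no earlier analysis of the worst-pairing risk.

### 2.2 Optimal Prediction

**One-inclusion graphs.** These predictors go back to Haussler *et al.* [1994]. Daniely and Shalev-Shwartz [2014] introduced the DS dimension, on which our vertex dimension is modelled. Hanneke *et al.* [2026] proved a spanning lemma for the DS dimension, and Pabbaraju [2026] derived from it the optimal multiclass rate. Lemma A.1 adapts their argument to overlapping coordinates. By itself, it says nothing about pairs of two new items.

**Aggregation.** Aden-Ali *et al.* [2023] convert leave-one-out bounds into optimal high-probability bounds, and Larsen [2023] proves the optimality of bagging. Our loss is not a sum over examples. We therefore use exponential weights on subsamples, in the spirit of PAC-Bayesian sample compression [Laviolette and Marchand, 2007].

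## 3 Preliminaries

### 3.1 Pairwise Learning under the Worst Pairing

An item $z=(x,y)$ has law $\mu$, and its input $x$ lies in a Borel set $\mathcal X\subset\mathbb R^p$. Pairs of items carry labels $f(z,z')$ in a finite set $\Lambda$, where $f$ is symmetric and measurable. Both $\mu$ and $f$ are unknown. Given a sample $\mathbf Z=(z_1,\dots,z_n)$, the learner sees all inputs and all labels $f(z_i,z_j)$ with $x_i\ne x_j$. The sample is i.i.d. except in Corollary 2.

A *labelling* of $V\subset\mathcal X$ maps the two-element subsets of $V$ to $\Lambda$. Ordered relations, such as rankings, are encoded by listing each pair in lexicographic order $\prec$. The hypothesis class $\mathcal H$ is a set of labellings of $\mathcal X$. The learner may output any measurable labelling $g$, and its loss is

$$\ell(g,z,z')=\mathbf 1\{x\ne x',\ g(x,x')\ne f(z,z')\}.$$

The problem is *realizable* if some $h\in\mathcal H$ has zero loss.

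**Definition 1.** *For $\mathbf Z'=(z'_1,\dots,z'_m)$, join $i$ and $j$ when $\ell(g,z'_i,z'_j)=1$. Let $\nu(g,\mathbf Z')$ be the size of a maximum matching in this graph. The worst-pairing risk is*

$$R_m(g)=\frac2m\,E_{\mathbf Z'\sim\mu^m}\,\nu(g,\mathbf Z')\in[0,1].$$

The usual risk is $R_2$. For even $m$ and a realizable target $h$, we have $R_m(g)=E\,d_{\mathbf Z'}(g,h)$. Removing the endpoints of a maximum matching removes all mistakes, and the expected number of these endpoints is $mR_m(g)$.

For $2\le k\le m$,

$$\tfrac12R_k(g)\le R_m(g)\le\frac{m-1}{k-1}R_k(g). \tag{2}$$

For the first inequality, split the batch into $\lfloor m/k\rfloor\ge m/(2k)$ groups of size $k$. For the second, note that a random $k$-subset retains each edge of a maximum matching with probability $k(k-1)/(m(m-1))$.

### 3.2 Vertex Dimension

Write $h_V$ for the restriction of $h$ to the pairs inside $V$, and $\mathcal H_V=\{h_V:h\in\mathcal H\}$. We abbreviate $V\cup\{v\}$ and $V\setminus\{v\}$ by $V+v$ and $V-v$.

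**Definition 2.** *A finite set $V\subset\mathcal X$ is vertex-shattered if there is a nonempty $\mathcal P\subset\mathcal H_V$ with the following property: for every $h\in\mathcal P$ and $v\in V$, some $h'\in\mathcal P$ satisfies $h'\ne h$ and $h'_{V-v}=h_{V-v}$. Let $D_n$ be the largest size of a vertex-shattered set with at most $n$ points. The vertex dimension is $D=\sup_nD_n$.*

In words, no vertex has all its labels determined by the labels among the other vertices.

## 4 Main Results

Two assumptions are in force throughout. No constant below depends on $\mathcal H$ or $\Lambda$.

**Assumption 1.** *We have $n\ge2$ and $|\mathcal H|\ge2$, so that $D_n\ge2$.*

**Assumption 2.** *The members of $\mathcal H$ are measurable, and the set of label patterns that $\mathcal H$ realizes on a tuple of inputs depends measurably on the tuple.*

Assumption 2 holds for countable classes and for semialgebraic families. It only ensures that our learner is measurable.

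### 4.1 Upper Bound on the Worst-Pairing Risk

The main step is a bound in expectation for exchangeable inputs.

**Lemma 1.** *To each $T\subset\mathcal X$ with $|T|\le n-2$ and each $b\in\mathcal H_T$, one can assign a labelling $g_{T,b}$ of $\mathcal X$ with the following property. Let $X_1,\dots,X_{t+k}$ be exchangeable, where $t\le n-2$ and $k\ge2$. Let $h\in\mathcal H$ and $T=\{X_1,\dots,X_t\}$. Then the graph of disagreements between $g_{T,h_T}$ and $h$ on the last $k$ items has expected matching number at most*

$$D_n\left(\frac{k}{t+1}+\frac{k(k-1)}{(t+1)(t+2)}\right).$$

The proof is in *Technical appendix A.2*.

We now define the learner. Put $t=\lfloor n/2\rfloor$. For each $t$-subset $A\subset[n]$, let $T$ be its set of inputs. If the labels observed inside $A$ agree with some $b\in\mathcal H_T$, set $g_A=g_{T,b}$. Otherwise let $g_A$ be a fixed member of $\mathcal H$. Define

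$$N_A=\nu\big(g_A,(z_i)_{i\notin A}\big),\qquad q_A=\frac{e^{-N_A}}{\sum_{A'}e^{-N_{A'}}}. \tag{3}$$

On each pair, the output $\hat g$ takes the plurality vote of the $g_A$ with weights $q_A$. For $n<8$, any output will do.

**Theorem 1.** *For all $\mu$, $f$ and $\zeta\in(0,1)$, with probability at least $1-\zeta$,*

$$R_n(\hat g)\le300\inf_{h\in\mathcal H}R_n(h)+\frac{120D_n+1260\log(2/\zeta)}{n}.$$

The proof is in *Technical appendix A.3*.

**Remark 1.** An error probability of order $D_n/n$ on each pair would not suffice for Lemma 1. Its proof shows that, apart from an exceptional fraction $O(D_n/n)$ of the *items*, pairs are wrong with probability only $O(D_n/n^2)$.

Combining Theorem 1 with (2) gives a bound for larger batches.

**Corollary 1.** *In the realizable case, with probability at least $1-\zeta$, simultaneously for all $m\ge n$,*

$$R_m(\hat g)\le\frac{2m}{n^2}\big(120D_n+1260\log(2/\zeta)\big).$$

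Dependent training samples can be handled by spacing. For a stationary process, let $\varphi(a)$ be the supremum of $|P(F\mid G)-P(F)|$, where $G$ depends on the items up to some time $i$ and $F$ on those from time $i+a$ onward.

**Corollary 2.** *Let the training items be stationary with marginal $\mu$, and let $n'=\lfloor n/a\rfloor\ge2$. Train on $z_a,z_{2a},\dots,z_{n'a}$. Then Theorem 1 and Corollary 1 hold with $n'$ in place of $n$, with probability at least $1-\zeta-n'\varphi(a)$.*

Indeed, the spaced sample is within total variation distance $(n'-1)\varphi(a)$ of an i.i.d. sample [Yu, 1994]. Under the exponential mixing condition of Liu *et al.* [2025], a spacing polylogarithmic in $n/\zeta$ suffices. We do not claim that this spacing is optimal.

### 4.2 Lower Bound on the Worst-Pairing Risk

The next theorem applies to each class individually.

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $m\ge D_n$ and $0<\zeta\le1/64$. For every learner using $n$ items, possibly randomized, there is a realizable problem on which its output $g$ satisfies, with probability at least $\zeta$,*

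$$R_m(g)\ge c\min\left\{1,\frac{D_n+\log(1/\zeta)}n\right\}.$$

The proof is in *Technical appendix A.4*. By (2) and Theorem 1, this is the optimal realizable rate for every class and every batch size $D_n\le m\le n$.

**Remark 2.** It is not enough to force a mistake at many vertices of a vertex-shattered set. All those mistakes might pass through a few hubs and so contain no large matching. Our construction gives the hubs extra mass. Since their location can depend on the target, the inputs then reveal information about the target, and the proof shows that they reveal too little.

The dependence on $m$ in Corollary 1 is also sharp in general.

**Theorem 3.** *For every $d\ge1$, there is a binary class with $D\le4d$ such that, for all $m\ge n\ge\max\{d,2\}$, every learner has a realizable problem with*

$$E\,R_m(g)\ge\tfrac1{384}\min\{1,dm/n^2\}.$$

The proof is in *Technical appendix A.5*.

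**Remark 3.** These results give a dichotomy in the realizable case. If $D=\infty$, then $D_n=n$ for infinitely many $n$, and $R_n$ cannot tend to zero uniformly. If $D<\infty$, then $R_m(\hat g)$ tends to zero for every $m=o(n^2)$.

## 5 Examples

The examples have binary labels. Let $d$ be the VC dimension of $\mathcal H$, viewed as a class of functions on pairs.

**Proposition 1.** *We have $D\le4d$ and $d\le5D^2$.*

The proof is in *Technical appendix A.5*. Consequently, $R_n$ can be driven to zero uniformly over realizable problems exactly when $d<\infty$.

**Ranking and metric learning.** Linear scoring functions on $\mathbb R^p$ have $d\le p$. After seeing $n$ correctly ranked items, our learner orders all but $O(p)$ of $n$ new items perfectly, on average, whatever the input distribution. For thresholded Mahalanobis distances, the number of exceptional items is $O(p^2)$.

**VC dimension does not determine the rate.** The class of all graphs on $k$ points has $D=k$ and $d=\binom k2$. The class of all subgraphs of a matching with $d$ edges has $D=2d$. For $n\ge2d$, their optimal rates are of order $\sqrt d/n$ and $d/n$, respectively.

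**Average learnability is weaker.** Consider the graphs of maximum degree one on $\mathbb N$. Their sections have VC dimension one, so the average risk is learnable. However, $D_n\ge n-1$.

**Covering numbers are too large.** For even $n\ge4$, decompose the complete graph on $n$ points into $n-1$ perfect matchings. These form a class with $d=1$. On the sample consisting of the $n$ points, with $f=0$, any two members are at distance one in (1). The metric entropy is therefore $\log(n-1)$ at all scales below $1/2$, although the optimal rate is $1/n$.

## 6 Conclusions

The maximum over pairings in (1) defines a risk whose optimal realizable rate is governed by the vertex dimension. For VC classes, this stronger risk can be driven down at the same rate $d/n$ as the average risk.

Our learner is improper and is not computationally efficient. For arbitrary labels, we have obtained a constant-factor guarantee but not the exact excess risk. These questions remain open, as does the rate of each individual class when $m\gg n$.

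## References

[Aden-Ali *et al.*, 2023] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *FOCS*, 2023.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Clémençon *et al.*, 2008] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874, 2008.

[Coregliano and Malliaris, 2024] L. N. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

[Coregliano and Malliaris, 2025] L. N. Coregliano and M. Malliaris. A packing lemma for VCN$_k$-dimension and learning high-dimensional data. arXiv:2505.15688, 2025.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[Hanneke, 2016] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17, 2016.

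[Hanneke *et al.*, 2026] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[Haussler *et al.*, 1994] D. Haussler, N. Littlestone, and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.

[Larsen, 2023] K. G. Larsen. Bagging is an optimal PAC learner. In *COLT*, 2023.

[Laviolette and Marchand, 2007] F. Laviolette and M. Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. *Journal of Machine Learning Research*, 8, 2007.

[Liu *et al.*, 2025] L. Liu, H. Chen, W. Li, T. Gong, H. Deng, and Y. Wang. Trajectory-dependent generalization bounds for pairwise learning with φ-mixing samples. In *IJCAI*, 2025.

[Pabbaraju, 2026] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

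[Yu, 1994] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22:94–116, 1994.

## A Technical Appendix

### A.1 Two Combinatorial Lemmas

The first lemma predicts all labels at one new vertex. It follows the spanning and counting method of Hanneke *et al.* [2026] and Pabbaraju [2026].

**Lemma A.1.** *Let $|V|\le n$. There are maps $\mathrm{Ext}_{V,v}:\mathcal H_{V-v}\to\mathcal H_V$, for $v\in V$, each extending its argument, such that every $h\in\mathcal H_V$ satisfies*

$$\#\{v\in V:\mathrm{Ext}_{V,v}(h_{V-v})\ne h\}\le D_n.$$

*Proof.* Fix a nonempty $\mathcal B\subset\mathcal H_V$. We claim that the indicators $h\mapsto\mathbf 1\{h_S=b\}$, with $S\subset V$ and $|S|\le D_n$, span $\mathbb R^{\mathcal B}$.

Otherwise some nonzero $\theta\in\mathbb R^{\mathcal B}$ is orthogonal to all of them. Define the marginals $\theta_S(b)=\sum_{h:h_S=b}\theta(h)$, and choose an inclusion-minimal $S$ with $\theta_S\ne0$. Orthogonality gives $|S|>D_n$. For each $v\in S$ we have $\theta_{S-v}=0$, so every member of the support of $\theta_S$ shares its restriction to $S-v$ with another member. Thus $S$ is vertex-shattered, a contradiction.

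Choose a basis consisting of $|\mathcal B|$ such indicators. Those with $v\notin S$ are linearly independent functions of $h_{V-v}$, so there are at most $|\mathcal B_{V-v}|$ of them. Summing over $v$ gives

$$\sum_{v\in V}|\mathcal B_{V-v}|\ge(|V|-D_n)\,|\mathcal B|. \tag{4}$$

Since $\mathcal B$ was arbitrary, Hall's theorem assigns to each $h\in\mathcal H_V$ at least $|V|-D_n$ of its pairs $(v,h_{V-v})$, with no pair assigned twice. If $(v,b)$ is assigned to $h$, put $\mathrm{Ext}_{V,v}(b)=h$. For unassigned pairs, choose any extension. ∎

The second lemma supplies the extra factor $1/n$ for pairs of new items. For a word $w\in\Lambda^I$, let $w_{-j}$ denote $w$ with coordinate $j$ deleted.

**Lemma A.2.** *Let $I$ be finite, let $r\in\Lambda^I$, and let $r^j\in\Lambda^{I-j}$ for each $j\in I$. There is $e\in\Lambda^I$ such that every $w\in\Lambda^I$ satisfies*

$$\#\{j:w_{-j}=r^j,\ w_j\ne e_j\}\le\mathbf 1\{w\ne r\}.$$

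*Proof.* Form a bipartite graph by joining the index $j$ to every word $w$ with $w_{-j}=r^j$. Two distinct neighbours of $j$ differ exactly in coordinate $j$. Along a simple cycle through $j$, that coordinate would change exactly once, which is impossible. Hence the graph is a forest.

Root each component at a word, using $r$ as the root of its own component. Let $e_j$ be coordinate $j$ of the parent of $j$. If $w$ is adjacent to $j$ and $w_j\ne e_j$, then $w$ is not the parent of $j$, so $j$ is the parent of $w$. Each word has at most one parent, and $r$ has none. ∎

In both lemmas we fix one choice as a function of the finite data in the statement, with points ordered by $\prec$. Under Assumption 2, the resulting rules are measurable.

### A.2 Proof of Lemma 1

**Construction.** On pairs inside $T$, use $b$. For $u\notin T$, put $b^u=\mathrm{Ext}_{T+u,u}(b)$ and use it on the pairs between $u$ and $T$.

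It remains to label pairs $u\prec v$ outside $T$. Put $I=T+v$, and call the labels on the pairs containing $u$ the *row* of $u$. Define

- $r$ as the row of $u$ in $\mathrm{Ext}_{I+u,u}(b^v)$;
- $r^j$, for $j\in I$, as the row of $u$ in $\mathrm{Ext}_{I-j+u,u}\big((b^v)_{I-j}\big)$.

Apply Lemma A.2 to these words and set $g_{T,b}(u,v)=e_v$.

**Exceptional items.** Now let $b=h_T$. Call $u$ *bad* if $u\notin T$ and $b^u\ne h_{T+u}$. Condition on the multiset of $X_1,\dots,X_{t+1}$, and let $V$ be its underlying set. The last point can be bad only if it occurs once and is one of the at most $D_n$ exceptions in Lemma A.1. By exchangeability,

$$P(X_{t+1}\text{ is bad})\le\frac{D_n}{t+1}. \tag{5}$$

**Remaining pairs.** If a pair is wrong and neither endpoint is bad, then both endpoints lie outside $T$. Let $F$ be the event that $X_{t+1}\prec X_{t+2}$ form such a pair. Condition on the multiset of $X_1,\dots,X_{t+2}$, with underlying set $V$. We count the values $(u,v)$ of the last two points for which $F$ occurs. Both must occur only once, so $I=V-u$.

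Since $v$ is not bad, $b^v=h_{V-u}$. Therefore the words $r$, $(r^j)_{j\in I}$ and $e$ depend on $u$ *but not on $v$*. Let $w$ be the row of $u$ in $h_V$. Since $u$ is not bad, $w_{-v}=r^v$. Since the pair is wrong, $w_v\ne e_v$.

By Lemma A.2, each $u$ admits at most one such $v$, and admits none unless $w\ne r$. The condition $w\ne r$ means that $\mathrm{Ext}_{V,u}(h_{V-u})\ne h_V$, which holds for at most $D_n$ points $u$. Hence

$$P(F)\le\frac{D_n}{(t+1)(t+2)}. \tag{6}$$

The matching number is at most the number of bad items plus the number of wrong pairs with no bad endpoint. Sum (5) over the $k$ items and (6) over the $k(k-1)$ ordered pairs. ∎

### A.3 Proof of Theorem 1

We first record a standard consequence of the entropy method.

**Lemma A.3.** *For fixed $g$ and an i.i.d. batch $\mathbf Z'$, the variable $\nu=\nu(g,\mathbf Z')$ satisfies*

$$Ee^{-\nu}\le e^{-E\nu/3},\qquad Ee^{\nu/4}\le e^{E\nu/2}.$$

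*Proof.* Let $\nu_i$ be the matching number after deleting item $i$, and let $\tau(s)=e^s-s-1$. The modified logarithmic Sobolev inequality [Boucheron *et al.*, 2013, Theorem 6.6] gives, for all real $\lambda$,

$$\lambda E[\nu e^{\lambda\nu}]-Ee^{\lambda\nu}\log Ee^{\lambda\nu}\le\sum_iE\big[e^{\lambda\nu}\,\tau(-\lambda(\nu-\nu_i))\big].$$

Each difference $\nu-\nu_i$ is zero or one, and it vanishes outside the $2\nu$ endpoints of a fixed maximum matching. Also, $\tau(-\lambda)\le\lambda^2$ on $[-1,1]$. Thus $\psi(\lambda)=\log Ee^{\lambda\nu}$ satisfies $\lambda\psi'-\psi\le2\lambda^2\psi'$ there.

It follows that $\psi(\lambda)/\lambda-2\psi(\lambda)$ is nonincreasing on $[-1,1]$, with value $E\nu$ at zero. Evaluate it at $-1$ and at $1/4$. ∎

The theorem is trivial for $n<8$, so assume $n\ge8$. Put $k=n-t\le t+1$, and let $W$ be the average of $e^{-N_A}$ over all $t$-subsets $A$.

**Step 1: the risk is controlled by $W$.** By (2),

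$$\frac k2R_k(g)\ge\frac{k(k-1)}{2(n-1)}R_n(g)\ge\frac n{10}R_n(g).$$

The predictor $g_A$ is independent of the items outside $A$. Lemma A.3 therefore gives

$$E\exp\big(nR_n(g_A)/30-N_A\big)\le1.$$

Average over $A$ and apply Markov's inequality. With probability at least $1-\zeta/2$,

$$W\sum_Aq_A\,e^{nR_n(g_A)/30}\le2/\zeta.$$

Whenever $\hat g$ is wrong on a pair, voters of total weight at least $1/2$ are wrong on it. Summing over a maximum matching of the mistakes of $\hat g$ shows that $R_n(\hat g)\le2\sum_Aq_AR_n(g_A)$. By Jensen's inequality, on the event above,

$$R_n(\hat g)\le\frac{60}n\Big(\log\frac1W+\log\frac2\zeta\Big). \tag{7}$$

**Step 2: a deterministic bound on $W$.** We claim that, for every sample and every $h\in\mathcal H$,

$$\log(1/W)\le2D_n+5\nu(h,\mathbf Z). \tag{8}$$

Let $S\subset[n]$ consist of the $s=2\nu(h,\mathbf Z)$ endpoints of a maximum matching of the mistakes of $h$. Outside $S$, all observed labels agree with $h$. If $s>n/4$, then $N_A\le n/2<2s$ for every $A$, and (8) follows.

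Suppose $s\le n/4$. A uniformly chosen $A$ avoids $S$ with probability

$$\prod_{j=0}^{s-1}\Big(1-\frac t{n-j}\Big)\ge3^{-s}.$$

Conditionally on this event, $A$ is distributed as the first $t$ indices in a random ordering of $[n]\setminus S$. The corresponding inputs are exchangeable, and $2\le k-s\le t+1$. By Lemma 1, the conditional mean of $N_A$ is at most $s+2D_n$. Jensen's inequality gives $W\ge3^{-s}e^{-s-2D_n}$. This proves (8), since $2(1+\log3)<5$.

**Step 3: conclusion.** Fix $h\in\mathcal H$. By Lemma A.3, with probability at least $1-\zeta/2$,

$$\nu(h,\mathbf Z)\le nR_n(h)+4\log(2/\zeta).$$

Together with (7) and (8), this gives the stated bound with $R_n(h)$ in place of the infimum. Let $R_n(h)$ decrease to the infimum and use continuity of probability. ∎

### A.4 Proof of Theorem 2

Here items are identified with their inputs.

**Lemma A.4.** *Suppose $g$ is wrong on every edge of a family of vertex-disjoint stars. Suppose also that the mass of each centre is at least $1/(4m)$ and at least half the total mass of its leaves. If $B$ is the set of all leaves, then $R_m(g)\ge\mu(B)/41$.*

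*Proof.* Take two disjoint groups of $k=\lfloor m/2\rfloor\ge m/3$ fresh items. For one star, let $X$ count the items of the first group that are its leaves. Let $Y$ count the copies of its centre in the second group. The star contributes a matching of size $\min\{X,Y\}$, and different stars contribute disjoint matchings.

The variables $X$ and $Y$ are independent binomials with $EY\ge1/12$ and $EX\le2EY$. Let $X',Y'$ be the corresponding binomials with $k-1$ trials. With the convention $0/0=0$, size-biasing and Jensen's inequality give

$$E\min\{X,Y\}\ge E\frac{XY}{X+Y}=EX\,EY\,E\frac1{2+X'+Y'}\ge\frac{EX\,EY}{2+EX+EY}\ge\frac{EX}{27}.$$

Summing over the stars yields $R_m(g)\ge2k\mu(B)/(27m)\ge\mu(B)/41$. ∎

**The confidence term.** Choose two hypotheses that differ on a pair $\{u,v\}$, and pick the target uniformly between them. Put

$$\mu(u)=\rho=\min\Big\{\frac12,\frac{\log(1/(2\zeta))}{2n}\Big\},\qquad\mu(v)=1-\rho.$$

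The sample misses $u$ with probability at least $e^{-2\rho n}\ge2\zeta$. In that case the learner errs on $\{u,v\}$ with conditional probability at least $1/2$. By Lemma A.4, one of the two targets forces $R_m\ge\rho/41$ with probability at least $\zeta$.

This proves the theorem when $D_n\le832$. Write $d=D_n$ and assume $832<d\le\min\{m,n\}$. It now suffices to force $R_m\ge c'd/n$ with probability at least $1/64$, for a universal $c'>0$, and then take the larger of the two lower bounds.

**Step 1: partners.** Let $V$ be vertex-shattered by $\mathcal P$, with $|V|=d$. Choose the target $H$ uniformly from $\mathcal P$.

For each $v\in V$, group the members of $\mathcal P$ by their restrictions to $V-v$. Every group has at least two members. Split each group into couples, leaving out at most one member, so that at least two thirds of $\mathcal P$ is coupled. For each couple $\{h,h'\}$, choose a point $u$ with $h(v,u)\ne h'(v,u)$. Call $u$ the *partner* of $v$ for both $h$ and $h'$.

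Given a partition $V=L\sqcup K$, call $v$ *active* for $h$ if $v\in L$ and $v$ has a partner for $h$ that lies in $K$. By averaging over a uniformly random partition, we can fix one for which

$$E\,\#\{v:v\text{ is active for }H\}\ge\tfrac14\cdot\tfrac23\,d=d/6. \tag{9}$$

**Step 2: the distribution.** Put $\kappa=10^4$. For $u\in K$, let $a_h(u)$ be the number of active points with partner $u$, and let $j_h(u)=\lfloor a_h(u)/\kappa\rfloor$.

Let $\mu_h$ give mass $1/(4n)$ to each point of $L$. Distribute the remaining mass, which is at least $3/4$, over $K$ in proportion to $1+j_h(u)$. These weights sum to at most $2d$, so

$$\mu_h(u)\ge\frac{1+j_h(u)}{4d},\qquad u\in K. \tag{10}$$

Every $j_h$ lies in the set $\mathcal J$ of nonnegative integer vectors on $K$ with sum at most $d/\kappa$. Both $|\mathcal J|$ and the number of subsets of $K$ of size at most $d/\kappa$ are bounded by $(e(\kappa+1))^{d/\kappa}$. Hence the number $Q$ of pairs $(j,S)$ with $j\in\mathcal J$, $S\subset K$ and $|S|\le d/\kappa$ satisfies

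$$3\log Q\le62d/\kappa. \tag{11}$$

Generate the training sample and the learner's coins from a seed $\omega$ independent of $H$. The seed alone decides which draws fall in $L$ and what their values are. The draws in $K$ are functions of $\omega$ and $j_H$.

Let $L_0=\{v_1,\dots,v_q\}$ be the set of unseen points of $L$, listed in increasing order. It depends only on $\omega$, and it contains each point of $L$ with probability at least $3/4$. Put $\mathcal F_0=\sigma(\omega,H_{V\setminus L_0})$. For $j\in\mathcal J$, let $g^j$ be the learner's output when $j$ is used in place of $j_H$ to generate the inputs. Every $g^j$ is $\mathcal F_0$-measurable, and the actual output is $g=g^{j_H}$.

**Step 3: a reference predictor makes many mistakes.** Let $\mathcal F_i$ be generated by $\mathcal F_0$ and the labels $H(v_l,u)$ with $l\le i$ and $u\in K$. Define $\bar g(v_i,u)$ as a most probable value of $H(v_i,u)$ given $\mathcal F_{i-1}$, breaking ties by a fixed rule. Let $M$ count the active points of $L_0$ for which $\bar g$ mislabels the pair formed with the partner.

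For fixed $\omega$, the row $\bar g(v_i,\cdot)$ is a function of $H_{V-v_i}$. It is therefore the same for both members of a couple at $v_i$, and is wrong at the partner for at least one of them. By (9),

$$EM\ge\tfrac12\cdot\tfrac34\cdot\tfrac d6=d/16.$$

Since $M\le d$,

$$P(M\ge d/32)\ge1/32. \tag{12}$$

**Step 4: no candidate does much better.** Fix one of the $Q$ pairs $(j,S)$. Call step $i$ *disputed* if $g^j(v_i,u)\ne\bar g(v_i,u)$ for some $u\in K\setminus S$. This event is $\mathcal F_{i-1}$-measurable. A disputed step is a *win* if $g^j(v_i,\cdot)=H(v_i,\cdot)$ throughout $K\setminus S$, and a *loss* otherwise.

A win requires a specified label to take a specified value other than the selected most probable one. Its conditional probability is thus at most $1/2$. Hence $(3/2)^{\#\mathrm{wins}}(1/2)^{\#\mathrm{losses}}$ is a nonnegative supermartingale starting at one. By Markov's inequality and a union bound, with probability at least $63/64$, all pairs $(j,S)$ satisfy

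$$\#\mathrm{wins}\le2\,\#\mathrm{losses}+3\log(64Q). \tag{13}$$

With probability at least $1/64$, both (13) and $M\ge d/32$ hold. We work on this event.

**Step 5: extracting stars.** Process the points $v\in L$ in turn. If possible, attach $v$ to some $u\in K$ such that $g(v,u)\ne H(v,u)$ and the mass already attached to $u$ is less than $\mu_H(u)$.

Let $B$ be the set of attached points. Let $S$ be the set of $u\in K$ whose final attached mass is at least $\mu_H(u)$. Then $g$ is correct on $(L\setminus B)\times(K\setminus S)$, and $\mu_H(S)\le\mu_H(B)$. By (10) and $d\le n$,

$$\sum_{u\in S}(1+j_H(u))\le4d\,\mu_H(B)\le|B|.$$

Thus $|S|\le|B|$, and at most $\kappa|B|$ active points have their partner in $S$.

Suppose that $|B|\le d/\kappa^2$. Then (13) applies to $(j_H,S)$. Every loss occurs at a point of $B$. Every point counted by $M$ lies in $B$, has its partner in $S$, or gives a win. By (11),

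$$\frac d{32}\le M\le(\kappa+3)|B|+3\log(64Q)\le\frac{64d}\kappa+13<\frac d{64}+13.$$

This contradicts $d>832$. Hence $|B|>d/\kappa^2$.

Finally, the mass attached to any $u$ is at most $\mu_H(u)+1/(4n)\le2\mu_H(u)$, and $\mu_H(u)\ge1/(4d)\ge1/(4m)$. Lemma A.4 gives

$$R_m(g)\ge\frac{|B|}{164n}\ge\frac{d}{164\kappa^2n}.$$

This holds with probability at least $1/64$ over $H$ and $\omega$. It therefore holds with that probability for some fixed target $h$ and its distribution $\mu_h$. ∎

### A.5 Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* Suppose $d<\infty$. Repeat the spanning argument of Lemma A.1 with sets of pairs in place of sets of points. For binary labels, the support of a minimal nonzero marginal is closed under flipping any one label. It is thus a full cube and involves at most $d$ pairs. These pairs meet at most $2d$ points, so (4) holds for every finite $V$ with $2d$ in place of $D_n$.

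If $\mathcal B$ vertex-shatters $V$, the left side of (4) is at most $|V||\mathcal B|/2$. Hence $|V|\le4d$.

Conversely, suppose $D<\infty$. The spanning claim in Lemma A.1 gives $|\mathcal H_V|\le(|V|+1)^D2^{D^2/2}$. If $k$ pairs are shattered, apply this to the set of their endpoints:

$$k\le D\log_2(2k+1)+D^2/2\le2D\sqrt k+D^2/2.$$

It follows that $k\le5D^2$. ∎

*Proof of Theorem 3.* Let $\mathcal X=[d]\times\mathbb N\times\{0,1\}$, and call $\{(a,i,0),(a,i,1)\}$ a *link* of block $a$. For $\sigma\in\{0,1\}^d$, let $h_\sigma$ label all links of block $a$ by $\sigma_a$, and all other pairs by zero. This class has VC dimension $d$, so $D\le4d$.

Choose $\sigma$ uniformly. Let $\mu$ be uniform on $[d]\times[N]\times\{0,1\}$, where $N=\lceil n^2/d^2\rceil\le2n^2/d^2$. The training sample contains a link of block $a$ with probability at most $Nn^2/(2dN)^2\le1/4$. If it contains none, then $\sigma_a$ remains uniform given the data. The expected number of mislabelled links is therefore at least $3dN/8$.

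Let $2\le m\le6dN$. A group of $\lfloor m/2\rfloor$ fresh items contains a given point of the support with probability at least $m/(12dN)$. Using one such group for each endpoint, a given link appears with probability at least $(m/(12dN))^2$. Since the links are disjoint,

$$E\,R_m(g)\ge\frac2m\cdot\frac{3dN}8\cdot\frac{m^2}{144d^2N^2}=\frac m{192dN}\ge\frac{dm}{384n^2}.$$

For $m>6dN$, inequality (2) gives $E\,R_m(g)\ge\frac12E\,R_{6dN}(g)\ge1/64$. In either case, some fixed $\sigma$ attains at least the average. ∎
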